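# Limits of the Point-wise Maximum Approach to Approximate Dynamic Programming with Polynomials of Fixed Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much is gained in high dimension by taking a point-wise maximum of polynomial lower bounds on an optimal value function. We assume that the initial state is standard Gaussian on $\mathbb R^n$, the degree $d\ge2$ is fixed, and the square root of the value function is Lipschitz, as it is for marginally stable input-constrained linear-quadratic problems. We bound the value certified by $J$ polynomials by the optimal cost under any product initial distribution with identical marginals that match $d$ Gaussian moments, plus an error controlled by $\log J$. For $n$ decoupled copies of a scalar problem whose value function is not a polynomial of degree at most $d$, this gives an exact threshold. The best $J$ polynomials certify asymptotically the same cost per subsystem as the best single polynomial if and only if $\log J=o(n)$. The polynomials may be non-convex, non-separable, and have coefficients of any size. The proof rests on a dimension-free invariance inequality for Moreau envelopes of polynomials.

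## I. Introduction

Lower bounds on the optimal cost of a stochastic control problem tell a designer how far a policy can be from optimal. In the linear programming approach to approximate dynamic programming, they are obtained by integrating an under-estimator of the value function [2]. The under-estimator can be tightened by iterating the Bellman inequality [3], by raising its polynomial degree [5], or by taking the point-wise maximum of several functions [3], [4].

Beuchat, Warrington and Lygeros [1] make the integral of the point-wise maximum the objective of the computation. With quadratic functions and a Gaussian initial state, they certify a policy to within 1.5% on a one-dimensional example and 11% on a ten-dimensional one. Their objective is non-convex and their algorithm is local. This raises the question of how much more could be certified by a global solver, a less conservative Bellman constraint, or polynomials of higher degree.

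The closest negative results that we know restrict the shape of the functions. Gaubert, McEneaney and Qu [6] prove an error of order $J^{-2/n}$ for $J$ quadratics with a prescribed common Hessian, as $J\to\infty$ with $n$ fixed. A covering argument in [7] also concerns quadratics with a common Hessian. Zhang and Sun [8] prove exponential iteration bounds for dual dynamic programming with particular cuts on worst-case instances. These results do not cover free Hessians or higher degree, and they do not identify the bound attainable with a subexponential number of functions.

Under the assumptions of Section II, the contributions of this paper are:

- We bound the objective of [1] over all families of polynomial under-estimators of fixed degree, for coupled and stochastic problems. The bound does not depend on how the family is computed.
- For decoupled copies of a scalar problem, we show that the bound is asymptotically exact. Subexponentially many polynomials gain only $o(n)$ over the best single one. Any positive exponential rate gains order $n$, unless one polynomial is already exact.
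- We prove an invariance inequality for polynomials under suitably smooth moment-matching distributions. It holds in every dimension and has no additive error.

The last item is needed because a member of a large family may be active only on a set of probability $e^{-o(n)}$. The invariance principle of [9] requires small influences and has an additive error. Moment-matching results for polynomial threshold functions, such as [10], require more moments as the error decreases. Neither controls such rare events with $d$ moments.

Several ingredients are borrowed. We use the Gaussian transport inequality [11], [12], vary the parameter of a Moreau envelope as in [13], and change variables as in the Alexandrov–Bakelman–Pucci method [16]. Our root counting extends Kane's argument on random circles [14] to the random spheres used by Taylor and Adler [15].

Section II gives the formulation, Section III the results, and Section IV an example. The longer proofs are in the appendices.

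## II. Dynamic Programming Formulation

### A. Stochastic Optimal Control Formulation and Assumptions

Consider dynamics $x_{t+1}=g(x_t,u_t,\xi_t)$ on $\mathbb R^n$, with inputs $u_t\in\mathcal U$, i.i.d. disturbances $\xi_t$, stage cost $l\ge0$, and discount factor $\gamma\in[0,1)$. The value function $V^*(x)$ is the infimum of $\mathbb E\sum_t\gamma^tl(x_t,u_t)$ over causal input processes, with $x_0=x$. Under the assumptions of [1], stationary policies attain this infimum [17, Theorem 4.2.3].

Let $\nu=\mathcal N(0,1)$. The initial state has the product law $\nu^n$. Any non-degenerate Gaussian law reduces to this one by an affine change of coordinates. We identify distributions with their densities when these exist. We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

**Assumption 2.1.** $V^*$ is finite, and $\sqrt{V^*}$ is Lipschitz on $\mathbb R^n$ with constant $\Lambda>0$.

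The following lemma shows that this covers both examples of [1].

**Lemma 2.2.** *Let $g=Ax+B_uu+\xi$ and $l=x^\top Qx+u^\top Ru$, with $Q,R\succeq0$, $0\in\mathcal U$ and $\mathbb E|\xi|^2<\infty$. If $\sqrt\gamma A$ has spectral radius below one, then Assumption 2.1 holds for any $\Lambda>0$ with $\Lambda^2\ge\|\sum_t\gamma^t(A^t)^\top QA^t\|$.*

*Proof.* The zero input has finite cost. For a fixed input process, the square root of the cost is the Hilbert space norm of $(\gamma^{t/2}Q^{1/2}x_t,\gamma^{t/2}R^{1/2}u_t)_{t\ge0}$. Moving the initial state from $y$ to $x$ adds $(\gamma^{t/2}Q^{1/2}A^t(x-y),0)_{t\ge0}$, whose norm is at most $\Lambda|x-y|$. Take the infimum over input processes. ∎

Assumption 2.1 implies that, for all $x,y$ and all $\eta>0$,
$$V^*(x)\le(1+\eta)V^*(y)+(1+1/\eta)\Lambda^2|x-y|^2.\tag{1}$$

### B. Point-wise Maximum Formulation

The Bellman constraints in [1]–[5] guarantee that each computed function lies below $V^*$. We retain only this consequence and define
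$$\Gamma_d(J)=\sup\Big\{\int\max_{j\le J}q_j\,d\nu^n:\ \deg q_j\le d,\ \ q_j\le V^*\text{ on }\mathbb R^n\Big\},\tag{2}$$
where the $q_j$ are polynomials and $\deg$ is the total degree. An upper bound on $\Gamma_d(J)$ therefore applies to each of these methods when used with a polynomial basis, whatever the state relevance weighting, multipliers or solver.

## III. Limits of the Point-wise Maximum

### A. Main Results

Fix $d\ge2$. A distribution $\rho$ on $\mathbb R$ is *$d$-matching* if its first $d$ moments exist and equal those of $\nu$. An example is the Gauss–Hermite quadrature rule with $\lfloor d/2\rfloor+1$ nodes.

A single polynomial of degree at most $d$ has the same integral under $\nu^n$ and $\rho^n$, so $\Gamma_d(1)\le\int V^*d\rho^n$. A maximum of polynomials can distinguish the two distributions. Our first theorem limits the resulting gain.

**Theorem 3.1.** *Let $\rho$ be $d$-matching and let $\varepsilon>0$. There is a constant $C=C(d,\rho,\varepsilon)$ such that, for every $n$, every $J\ge1$ and every problem satisfying Assumption 2.1,*
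$$\sqrt{\Gamma_d(J)}\le\Big(\int V^*d\rho^n\Big)^{1/2}+\Lambda\big(\varepsilon\sqrt n+C\sqrt{\log J}\big).$$

*Proof.* See Section III-C. ∎

In particular, if $\Lambda=O(1)$, $V^*(0)=O(n)$ and $\log J=o(n)$, then $\Gamma_d(J)\le\int V^*d\rho^n+o(n)$.

For $n$ decoupled copies of a scalar problem with value function $v$, we have $V^*(x)=\sum_iv(x_i)$. The best scalar bound from one polynomial is
$$b_d=\sup\Big\{\int p\,d\nu:\ \deg p\le d,\ p\le v\Big\}.$$
The polynomials in (2) remain free to couple all $n$ coordinates.

**Theorem 3.2.** *Let $V^*(x)=\sum_{i=1}^nv(x_i)$, where $v\ge0$ and $\sqrt v$ is Lipschitz.*

*(i) For every $\varepsilon>0$ there is $C=C(d,v,\varepsilon)$ such that, for all $n$ and $J$,*
$$nb_d\le\Gamma_d(J)\le nb_d+\varepsilon n+C\log J.$$

*(ii) Suppose that $v$ is not a polynomial of degree at most $d$. Then $b_d<\int v\,d\nu$, and there are $\delta>0$ and $M\ge2$ such that, for all $n$ and $J$,*
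$$\Gamma_d(J)\ge nb_d+\delta\min\{n,\lfloor\log J/\log M\rfloor\}.$$
*Consequently, $\Gamma_d(J_n)/n\to b_d$ if and only if $\log J_n=o(n)$.*

*Proof.* See Appendix C-B. ∎

In case (ii), closing any fixed fraction of the gap left by one polynomial thus requires $e^{\Omega(n)}$ polynomials.

### B. An Invariance Inequality for Polynomials

For $\lambda>0$, the upper Moreau envelope of $q$ is
$$q^{[\lambda]}(y)=\sup_x\Big\{q(x)-\frac{|x-y|^2}{2\lambda}\Big\}.$$
The dual form [12] of Talagrand's inequality [11] states that $\log\int e^{f_1}d\nu^n\le\int f_2\,d\nu^n$ whenever $f_2$ is integrable and $f_1(x)\le f_2(y)+|x-y|^2/2$ for all $x,y$. Hence
$$\log\int e^q\,d\nu^n\le\int q^{[1]}d\nu^n.\tag{3}$$

We want to replace $\nu$ by $\rho$ on the right of (3). Beyond degree two, the envelope is in general neither polynomial nor smooth. For example, subtracting a large sum of squares from $q$ confines the maximizer to a thin neighbourhood of an algebraic variety. We show that the replacement is nevertheless valid after $\lambda$ is enlarged by a constant factor.

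Call $\rho$ *smoothly $d$-matching* if
$$\rho=(\mu_0+\omega^{(d+1)})*\varphi,\qquad\mu_0+\omega^{(d+1)}>0,\tag{4}$$
where $\mu_0=\mathcal N(0,1-\sigma^2)$, $\varphi=\mathcal N(0,\sigma^2)$, $0<\sigma<1$, and $\omega^{(d+1)}$ is the $(d+1)$-th derivative of some $\omega\in C_c^\infty(\mathbb R)$.

**Theorem 3.3.** *Let $\rho$ satisfy (4). There is $K=K(d,\sigma,\omega)\ge1$ with the following property. For every $n$ and every polynomial $q$ on $\mathbb R^n$ of degree at most $d$ such that $q(x)-|x|^2/(4K)$ is bounded above,*
$$\int q^{[1]}d\nu^n\le\int q^{[K]}d\rho^n.$$

*Proof.* See Appendices A and B. ∎

The proof moves from $\nu$ to $\rho$ along a path, and bounds the rate of change of the integral by the mean squared gradient of the envelope. Increasing $\lambda$ along the path pays for this change. The rate bound comes from $d$ approximate integrations by parts, after which the polynomial $\nabla q$ has been differentiated to zero. Bézout's theorem controls their errors.

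**Lemma 3.4.** *Every $d$-matching distribution is a limit of smoothly $d$-matching distributions in the quadratic Wasserstein distance $W_2$.*

*Proof.* See Appendix C-A. ∎

### C. Bounding the Point-wise Maximum Objective

*Proof of Theorem 3.1.* Choose a smoothly $d$-matching $\tilde\rho$ with $W_2(\rho,\tilde\rho)\le\varepsilon$, and let $K$ be its constant in Theorem 3.3. For $\eta>0$, put $1/\beta=4K\Lambda^2(1+1/\eta)$. If $q_j\le V^*$, then (1) gives
$$\beta q_j(x)\le\beta(1+\eta)V^*(y)+|x-y|^2/(4K).$$
Thus $\beta q_j$ meets the growth condition, and $(\beta q_j)^{[K]}\le\beta(1+\eta)V^*$. By Jensen's inequality, (3) and Theorem 3.3,
$$\int\max_jq_j\,d\nu^n\le\frac1\beta\log\sum_j\int e^{\beta q_j}d\nu^n\le(1+\eta)\int V^*d\tilde\rho^n+\frac{\log J}\beta.\tag{5}$$
Taking the infimum over $\eta$ gives
$$\sqrt{\Gamma_d(J)}\le\Big(\int V^*d\tilde\rho^n\Big)^{1/2}+2\Lambda\sqrt{K\log J}.$$
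Couple $\tilde\rho^n$ and $\rho^n$ coordinate by coordinate. By Minkowski's inequality, the first term on the right is at most $(\int V^*d\rho^n)^{1/2}+\Lambda\varepsilon\sqrt n$. ∎

For quadratics the envelope is again quadratic, so (3) alone gives an explicit bound.

**Proposition 3.5.** *Under Assumption 2.1, $\sqrt{\Gamma_2(J)}\le\sqrt{\Gamma_2(1)}+\Lambda\sqrt{2\log J}$.*

*Proof.* With $1/\beta=2\Lambda^2(1+1/\eta)$, inequality (1) gives $(\beta q_j)^{[1]}\le\beta(1+\eta)V^*$. An everywhere finite envelope of a quadratic is quadratic, so its integral is at most $\beta(1+\eta)\Gamma_2(1)$. Conclude as in (5). ∎

### D. Discussion

The point-wise maximum appears in both the objective and the constraint of [1]. Our results limit its benefit in the objective. It may still help in the constraint, because the best single under-estimator need not satisfy the Bellman inequality on its own.

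The results also bear on the question in [1] about sensitivity to samples. Consider Theorem 3.2(ii) with $N_c=e^{o(n)}$ samples from $\nu^n$. By (1), one quadratic under-estimator per sample can bring the sampled objective arbitrarily close to the sample mean of $V^*$, whose expectation is $n\int v\,d\nu$. The integral of that same maximum is at most $nb_d+o(n)$. The sampled value remains a statistical estimate of the optimal cost, but it overstates the quality of the stored family at new states by order $n$.

In a decoupled problem, a sum of $n$ scalar maxima avoids the obstruction. The limit therefore belongs to the representation (2), and it occurs on control problems that are easy to solve.

## IV. Numerical Example

Take $n$ independent copies of the scalar example in [1, Section IV-A]:
$$x_{t+1}=x_t-0.5u_t,\quad|u_t|\le1,\quad l=x^2+0.1u^2,\quad\gamma=0.95,$$
where $x_0$ is centred Gaussian with variance 10. Let $\bar v$ be the scalar value function and $v(x)=\bar v(\sqrt{10}\,x)$. Lemma 2.2 gives $\Lambda^2=200$.

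The function $\bar v$ is even and at most $20x^2$. It is at most $1.4x^2$ for $|x|\le1/2$, as the input $u=2x$ shows. The input constraint gives
$$\bar v(x)\ge\sum_{t\ge0}0.95^t(|x|-t/2)_+^2,\tag{6}$$
so $\bar v(x)/x^2\to20$ at infinity. No polynomial has all these properties. Theorem 3.2(ii) therefore applies for every $d\ge2$.

For $d=2$, let $\rho$ be uniform on $\{-1,1\}$. From $x_0=\sqrt{10}$, applying $u=1$ six times and then steering to zero costs $25.318\ldots$ Hence $\Gamma_2(1)<25.4n$.

With $c=t/\sqrt{40}$, the expectation of term $t$ in (6) is
$$20\cdot0.95^t\Big[(1+c^2)\int_c^\infty\nu(x)\,dx-c\,\nu(c)\Big].$$
For $t=0,\dots,10$, these values rounded down are 10, 7.33, 5.29, 3.77, 2.64, 1.82, 1.23, 0.82, 0.54, 0.35 and 0.22. Their sum exceeds 34, so every policy has expected cost above $34n$. Proposition 3.5 gives
$$\Gamma_2(J)\le\big(\sqrt{25.4n}+20\sqrt{\log J}\big)^2.$$
Thus, if $\log J=o(n)$ and $n$ is large, the cost of every policy exceeds the certified bound by more than 33%. This includes the optimal policy. The corresponding figure reported in [1] for $n=1$ is 1.5%.

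## V. Conclusion

For a Gaussian initial state and under Assumption 2.1, the moment obstruction that limits one polynomial also limits a maximum of subexponentially many polynomials of the same fixed degree. For decoupled copies of a scalar problem, it determines the asymptotic bound exactly.

The results concern high dimension, and the constants are too large to explain the ten-dimensional experiment in [1]. We have not estimated their growth with $d$. Non-Gaussian initial states, under-estimators required only on a bounded state space, and the performance of greedy policies are not covered.

## Appendix A. An Integration by Parts Inequality for Polynomial Maps

For a matrix $H$ with singular values $s_p$, define
$$w(H)=\det(I+H^\top H)^{1/2},\qquad T(H)=H(I+H^\top H)^{-1},\qquad r(H)=\sum_p\frac{s_p^2}{1+s_p^2}.$$
When $H$ is a Jacobian, $w$ is the volume element of the graph, $T$ suppresses the steep directions, and $r$ is an effective rank. Note that $\|T(H)\|\le1/2$.

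We use the area formula and two further standard facts.

- A square polynomial system has at most the product of its degrees many non-singular real solutions (Bézout; see [19, §11.5]).
- A polynomial $f$ of degree at most $2j$ in Gaussian variables satisfies $\|f\|_4\le3^j\|f\|_2$ [20, Ch. 5]. By Hölder's inequality, it follows that $\|f\|_2\le9^j\|f\|_1$.

**Lemma A.1.** *For $D,\kappa\ge1$ there is $C=C(D,\kappa)$ with the following property. For all $N,M$, every polynomial map $G:\mathbb R^N\to\mathbb R^M$ of degree at most $D$ with Jacobian $H$, and every $L\in\mathbb R^{N\times M}$ with $\|L\|\le\kappa$,*
$$\int w(H)\exp\big\{\operatorname{tr}(LT(H))-\langle x,LG\rangle+r(H)-C|G|^2\big\}\,d\nu^N(x)\le C.$$

*Proof.* Constants $C$ depend only on $D$ and $\kappa$, and may change between lines. For $z=(x,x')\in\mathbb R^{N+M}$, put
$$F(z)=(LG(x),G(x)),\qquad a=\langle z,F(z)\rangle.$$
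Let $Z\in\mathbb R^{N\times j}$ and $U\in\mathbb R^{M\times j}$ have independent standard normal entries, and let $\Xi$ be $Z$ stacked above $U$. Define $f_0=1$ and
$$f_j=\det(\Xi^\top\partial F\,\Xi-aI_j)=\det\big((L^\top Z+U)^\top HZ-aI_j\big).$$
Norms $\|f_j\|_p$ are taken over $\Xi$ with $z$ fixed.

**Upper bound by counting roots.** Let $j\ge1$, and let $W\in\mathbb R^{(N+M)\times(j+1)}$ be standard Gaussian. On the unit sphere $S^j$, consider
$$Y(\alpha)=(I-\alpha\alpha^\top)W^\top F(W\alpha),$$
which has degree at most $D+2$. Let the columns of $E$ be an orthonormal basis of $\alpha^\perp$. For fixed $\alpha$, the variables $z=W\alpha$ and $\Xi=WE$ are independent and standard Gaussian. Direct calculation gives
$$\det(E^\top\partial Y\,E)=f_j,\qquad|Y|=|\Xi^\top F|.$$

By Cauchy–Binet, $|f_j|$ is at most the sum of the absolute Jacobians of the $j+1$ maps $S^j\to\mathbb R^j$ obtained by deleting one coordinate of $Y$. By Bézout, each of these maps has at most $2(D+2)^j$ non-singular preimages of any point. The area of $S^j$ is at least twice the volume of the unit ball of $\mathbb R^j$. Applying the area formula and averaging over $\alpha$ and $W$, we obtain for every $R>0$
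$$\mathbb E_{z,\Xi}\big[|f_j|\,\mathbf 1\{|\Xi^\top F|\le R\}\big]\le(j+1)\big((D+2)R\big)^j.\tag{7}$$

Fix $z$ with $|G(x)|\le t$, so that $|F|\le2\kappa t$, and take $R=10\kappa t\sqrt j$. Then
$$\mathbb P(|\Xi^\top F|>R)\le\mathbb P(\chi_j^2>25j)\le(\sqrt2\,e^{-25/4})^j\le18^{-2j}.$$
By Cauchy–Schwarz, this event contributes at most $18^{-j}\|f_j\|_2\le\|f_j\|_1/2$ to $\|f_j\|_1$. Therefore $\|f_j\|_2\le2\cdot9^j\,\mathbb E_\Xi[|f_j|\mathbf 1\{|\Xi^\top F|\le R\}]$. With (7) and $j!\ge(j/e)^j$, this gives
$$\frac{2^j}{j!}\int_{|G|\le t}\|f_j\|_2\,d\nu^{N+M}\le\Big(\frac{Ct}{\sqrt j}\Big)^j\le2^{-j}e^{2C^2t^2}.$$
Sum over $j$ and over the shells $t-1\le|G|<t$, $t=1,2,\dots$, to get
$$\int\sum_{j\ge0}\frac{2^j}{j!}\|f_j\|_2\,e^{-C|G|^2}\,d\nu^{N+M}\le C.\tag{8}$$

**Lower bound on the determinants.** Fix $z$. By rotation invariance of $Z$ and $U$, we may take $H$ diagonal with entries $s_p$. For a set $S$ of $i\le j$ indices, let $s_S=\prod_{p\in S}s_p$, and let $H_S$ be $H$ with these entries set to zero.

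Let $Z_S$ and $U_S$ be the blocks with rows $S$ and columns $1,\dots,i$, and put $\psi_S=\det Z_S\det U_S$. The functions $\psi_S$ are orthogonal, with $\|\psi_S\|_2=i!$. Expand $\det(I+\zeta LH_S)e^{-\zeta a}=\sum_lc_l\zeta^l$. We claim that
$$\mathbb E[f_j\psi_S]=(i!)^2(j-i)!\,s_S\,c_{j-i}.\tag{9}$$

Since $\psi_S$ is affine in each scalar variable, Gaussian integration by parts replaces it by the operator $\det(\partial/\partial Z_S)\det(\partial/\partial U_S)$ acting on $f_j$.

Row $p$ of the matrix defining $f_j$ is affine in column $p$ of $U$ and involves no other column of $U$. The $U$-derivatives therefore give a factor $i!\,s_S$ and replace the first $i$ rows by the rows of $Z$ indexed by $S$. Subtracting multiples of these rows replaces $H$ by $H_S$ in the remaining rows.

The entries of $Z_S$ now occur only in the upper left block. The $Z$-derivatives thus give $i!$ times the determinant of the lower right block, which has order $l=j-i$. Averaging over $U$ sets $U$ to zero in this block. For a standard Gaussian matrix $Z'$ with $k$ columns, Cauchy–Binet gives $\mathbb E\det(Z'^\top BZ')=k!\,e_k(B)$, where $e_k(B)$ is the sum of the principal $k$-minors of $B$. The expected determinant of the block is therefore
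$$\sum_k\binom lk(-a)^{l-k}k!\,e_k(LH_S)=l!\,c_l.$$
This proves (9).

**Combining the bounds.** First take $i=j$ in (9). Bessel's inequality gives $\|f_j\|_2^2\ge(j!)^2\sum_{|S|=j}s_S^2$. Since $w(H)^2=\sum_Ss_S^2$, inequality (8) implies $\int w(H)e^{-C|G|^2}d\nu^N\le C$.

For $t\ge1$, the weighted arithmetic–geometric mean inequality gives $w(tH)\ge w(H)\,t^{r(H)}$. Applying the last bound to $tG$ yields
$$\int w(H)\,t^{r(H)}e^{-Ct^2|G|^2}d\nu^N\le C.\tag{10}$$

Next take $S=\{p:s_p>1/(2\kappa)\}$. By (9), Cauchy–Schwarz and $\binom ji\le2^j$,
$$s_S\det(I+LH_S)\,e^{-a}\le\sum_j\frac{2^j}{j!}\|f_j\|_2.$$
As $\|LH_S\|\le1/2$, the power series of the logarithm gives $\log\det(I+LH_S)\ge\operatorname{tr}(LH_S)-\kappa^2\|H_S\|_F^2$. Each of
$$\log\frac{w(H)}{s_S},\qquad\|H_S\|_F^2,\qquad\|H_S-T(H)\|_*$$
is at most $Cr(H)$, as one checks for each singular value separately. Also $\int e^{-\langle x',G\rangle}d\nu^M(x')\ge1$. Hence (8) gives, for some $C_1=C_1(\kappa)$,
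$$\int w(H)\exp\big\{\operatorname{tr}(LT(H))-\langle x,LG\rangle-C_1r(H)-C|G|^2\big\}d\nu^N\le C.\tag{11}$$
The lemma follows by Cauchy–Schwarz from (11) applied to $2L$, and (10) with $\log t=C_1(2\kappa)+2$. ∎

## Appendix B. Proof of the Invariance Inequality

### A. Interpolation and Regular Pairs

In this appendix, constants $C$ depend only on $d$, $\sigma$ and $\omega$. For $t\in[0,1]$ and $0\le k\le d$, put
$$\mu_t=\mu_0+t\,\omega^{(d+1)}>0,\qquad\rho_t=\mu_t*\varphi,\qquad\theta_k=\frac{\omega^{(k)}*\varphi}{\rho_t}.$$
Then $\rho_0=\nu$, $\rho_1=\rho$, and
$$(\theta_{k-1}\rho_t)'=\theta_k\rho_t\quad(k\ge1),\qquad\partial_t\rho_t=(\theta_d\rho_t)'.\tag{12}$$
Since $\sigma<1$, each function $(\omega^{(k)}*\varphi)/\nu$, for any $k\ge0$, vanishes at infinity together with all its derivatives. So $\rho_t/\nu$ is bounded above and away from zero, and $\theta_k$, $\theta_k'$ and $(\log\rho_t)''$ are bounded. These bounds are uniform in $t$. Scalar functions act on vectors coordinate-wise.

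Fix $t$. Let $\pi_k=\rho_t^n\otimes\nu^{nk}$, a distribution on points $X=(x,h_1,\dots,h_k)$. It is the law of $m+\sigma z$, where $m=(m_0,\dots,m_k)\sim\mu_t^n\otimes\mu_0^{nk}$ and $z$ is an independent standard Gaussian vector.

Let $G$ be a polynomial map of $X$ of degree at most $d$, with Jacobian $H$, and let $L(m)$ be measurable with $\|L(m)\|\le C$. Using the conditional law of $m$ in this representation, define the function
$$\Delta_L(X)=\mathbb E\big[\operatorname{tr}(L(m)T(H))-\sigma^{-2}\langle X-m,L(m)G\rangle\,\big|\,X\big].$$
Apply Lemma A.1 to $z\mapsto G(m+\sigma z)/\sigma$, average over $m$, and use conditional Jensen. This gives
$$\int w(H)\exp\{\Delta_L+r(H)-C|G|^2\}\,d\pi_k\le C.$$

Now let $X$ be any random vector whose density is at most $e^{\ell}w(H)\pi_k$, where $\ell(X)$, $\Delta_L(X)$ and $|G(X)|^2$ are integrable. The last inequality bounds $\mathbb E\exp\{\Delta_L+r(H)-C|G|^2-\ell\}$ by $C$. By Jensen's inequality, applied for both $L$ and $-L$,
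$$|\mathbb E\Delta_L|+\mathbb E\,r(H)\le\mathbb E\ell+C\,\mathbb E|G|^2+C.\tag{13}$$

For $R\ge1$, call the pair $(X,G)$ *$R$-regular* if such a density bound holds with $\mathbb E\ell\le R$ and $\mathbb E|G|^2\le R$. The right side of (13) is then at most $CR$.

### B. The Correlation Estimate

**Lemma B.1.** *Let $G:\mathbb R^n\to\mathbb R^n$ be a polynomial map of degree at most $d-1$ with symmetric Jacobian. Let $x$ be a random vector such that $y=x+G(x)$ has law $\rho_t^n$ and $\mathbb E|G(x)|^2<\infty$. Then*
$$|\mathbb E\langle\theta_d(y),G(x)\rangle|\le C_2\big(1+\mathbb E|G(x)|^2\big),$$
*where $C_2>0$ depends only on $d$, $\sigma$ and $\omega$.*

*Proof.* Put $R=1+\mathbb E|G(x)|^2$.

**The initial pair is regular.** By the area formula, $x$ has a density bounded by $|\det(I+H)|\,\rho_t^n(x+G(x))$. For real $s$,
$$(1+s)^2=(1+s^2)\Big(1+\frac{2s}{1+s^2}\Big)\le(1+s^2)e^{2s/(1+s^2)}.$$
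Since $H$ is symmetric, it follows that $|\det(I+H)|\le w(H)e^{\operatorname{tr}T(H)}$. As $(\log\rho_t)''$ is bounded, the density of $x$ is at most $e^\ell w(H)\pi_0$ with
$$\ell=\operatorname{tr}T(H)+\langle\nabla\log\rho_t^n(x),G\rangle+C|G|^2=\Delta_I+C|G|^2.$$
This is integrable because $x$ and $G(x)$ have finite second moments. Inequality (13) with $L=2I$ gives $2\,\mathbb E\Delta_I\le\mathbb E\Delta_I+CR$. Hence $(x,G)$ is $CR$-regular.

**Differentiation preserves regularity.** Set $(X_0,G_0)=(x,G)$. Given a $CR$-regular pair $(X_k,G_k)$, let $H$ be the Jacobian of $G_k$, let $H_x$ be its first $n$ columns, and let $\Sigma=(I+H_x^\top H_x)^{-1}$. Conditionally on $X_k$, draw $h_{k+1}\sim\mathcal N(0,\Sigma)$, and define
$$X_{k+1}=(X_k,h_{k+1}),\qquad G_{k+1}(X,h)=\big(G_k(X),H_x(X)h\big).$$
The degree of $G_{k+1}$ is still at most $d-1$.

The conditional density of $h_{k+1}$ is at most $w(H_x)\nu^n$. The Jacobian of $G_{k+1}$ is block lower triangular with diagonal blocks $H$ and $H_x$. Taking a Schur complement gives $w(\partial G_{k+1})\ge w(H)w(H_x)$. So the density bound persists with the same $\ell$.

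Moreover, $\mathbb E|H_xh_{k+1}|^2=\mathbb E\,r(H_x)\le\mathbb E\,r(H)\le CR$ by (13) with $L=0$. Thus all the pairs $(X_k,G_k)$ with $k\le d$ are $CR$-regular.

Let $g_k$ be the last $n$ components of $G_k$. It is the derivative of $G$ at $x$ in the directions $h_1,\dots,h_k$. In particular, $g_d=0$.

**Comparison of two Jacobians.** Let $T(H)_x$ denote the first $n$ columns of $T(H)$. We claim that
$$\|T(H)_x-T(H_x)\|_*\le r(H).\tag{14}$$
Let $P$ be the orthogonal projector onto the graph of $H$. Let $P'$ project onto its subspace $\{(\xi,0,H_x\xi):\xi\in\mathbb R^n\}$. Then $P-P'$ is also an orthogonal projector.

Let $\Pi_x$ and $\Pi_G$ project onto the $x$-coordinates and the output coordinates. Up to zero blocks, the matrix in (14) is $\Pi_G(P-P')\Pi_x$. We have
$$\|\Pi_G(P-P')\|_F^2\le\operatorname{tr}(\Pi_GP)=r(H),\qquad\|(P-P')\Pi_x\|_F^2\le n-\operatorname{tr}\Sigma=r(H_x).$$
The inequality $\|AB\|_*\le\|A\|_F\|B\|_F$ now gives (14).

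**Repeated integration by parts.** For scalar independent $m\sim\mu_0$ and $z\sim\nu$, let
$$\tau(h)=\mathbb E[\operatorname{sign}m\mid m+\sigma z=h]=2\int_0^{bh}\nu(s)\,ds,\qquad b=\sqrt{1-\sigma^2}/\sigma.$$
Then $|\tau|\le1$. The function $\chi(s)=\mathbb E\,\tau'(\sqrt s\,z)=b\sqrt{2/\pi}\,(1+b^2s)^{-1/2}$ is positive and Lipschitz on $[0,1]$. Define
$$I_k=\mathbb E\sum_{i=1}^n\theta_{d-k}(x_i)\,g_{k,i}\prod_{l=1}^k\tau(h_{l,i}),\qquad0\le k\le d.$$

Fix $k<d$ and put $a_i=\theta_{d-k-1}(x_i)\prod_{l\le k}\tau(h_{l,i})$, so that $|a_i|\le C$. A subscript $[i]$ denotes the matrix entry in the row of $g_{k,i}$ and the column of $x_i$. Let $L(m)$ have the bounded entry
$$\frac{\omega^{(d-k-1)}(m_{0,i})}{\mu_t(m_{0,i})}\prod_{l=1}^k\operatorname{sign}m_{l,i}$$
in the row of $x_i$ and the column of $g_{k,i}$, and zeros elsewhere.

The conditional expectation of this entry is $a_i$. After multiplication by $-\sigma^{-2}(x_i-m_{0,i})$, its conditional expectation is $\theta_{d-k}(x_i)\prod_{l\le k}\tau(h_{l,i})$, by (12). Hence $\mathbb E\Delta_L=I_k+\mathbb E\sum_ia_iT(H)_{[i]}$. From (13) and (14),
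$$\Big|I_k+\mathbb E\sum_ia_iT(H_x)_{[i]}\Big|\le CR.\tag{15}$$

Given $X_k$, the variables $g_{k+1,i}$ and $h_{k+1,i}$ are centred and jointly Gaussian, with covariance $T(H_x)_{[i]}$. Gaussian integration by parts gives
$$I_{k+1}=\mathbb E\sum_ia_i\,\chi(\Sigma_{ii})\,T(H_x)_{[i]}.$$
We have $0\le\Sigma_{ii}\le1$ and $\sum_i(1-\Sigma_{ii})=r(H_x)$. Replacing each $\chi(\Sigma_{ii})$ by $\chi(1)$ therefore changes this expression by at most $CR$. Together with (15),
$$|I_{k+1}+\chi(1)I_k|\le CR.$$

Since $I_d=0$ and $\chi(1)>0$, backward induction gives $|I_0|\le CR$. Finally, $\theta_d$ is Lipschitz and $y-x=G(x)$, so $\mathbb E\langle\theta_d(y),G(x)\rangle$ differs from $I_0$ by at most $CR$. ∎

### C. Proof of Theorem 3.3

Put $\lambda(t)=e^{2C_2t}$, $K=\lambda(1)$, and
$$\Phi(t)=\int q^{[\lambda(t)]}d\rho_t^n.$$
For $\lambda\in[1,K]$, the growth condition ensures that maximizers in $q^{[\lambda]}(y)$ exist and satisfy $|x|\le C_q(1+|y|)$, where $C_q$ may depend on $q$.

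The function $q^{[\lambda]}(y)+|y|^2/(2\lambda)$ is convex, so it is differentiable for almost every $y$. At such points the maximizer $x$ is unique, and the envelope theorem gives
$$\nabla q^{[\lambda]}(y)=\frac{x-y}\lambda,\qquad\partial_\lambda q^{[\lambda]}(y)=\frac{|x-y|^2}{2\lambda^2}.$$
Stationarity of $x$ reads $y=x+G(x)$ with $G=-\lambda\nabla q$. So Lemma B.1 applies when $y\sim\rho_t^n$.

The envelope and its difference quotients in $\lambda$ grow at most quadratically in $y$, and $\rho_t+|\partial_t\rho_t|\le C\nu$. We may therefore differentiate under the integral. Using (12) and integrating by parts in $y$,
$$\Phi'(t)=\frac1{\lambda(t)}\Big(\mathbb E\langle\theta_d(y),G(x)\rangle+C_2\,\mathbb E|G(x)|^2\Big)\ge-C_2e^{-2C_2t}.$$
Hence
$$\int q^{[1]}d\nu^n\le\int q^{[K]}d\rho^n+\tfrac12.$$
Apply this inequality to the sum of $N$ copies of $q$ in disjoint variables. The growth condition is preserved, both integrals are multiplied by $N$, and $K$ is unchanged. Dividing by $N$ and letting $N\to\infty$ removes the additive term. ∎

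## Appendix C. Moment-Matching Distributions

### A. Proof of Lemma 3.4

Let $\xi\sim\rho$ and $z\sim\nu$ be independent, and let $0<\sigma<1/2$. The density $\tilde\mu$ of $\sqrt{1-2\sigma^2}\,\xi+\sigma z$ is smooth and positive, and has the same first $d$ moments as $\mu_0$.

Choose $\zeta_R\in C_c^\infty(\mathbb R)$ with values in $[0,1]$ and equal to one on $[-R,R]$. Fix $\psi_0,\dots,\psi_d\in C_c^\infty(-1,1)$ with $\int x^k\psi_l\,dx=\delta_{kl}$ for $0\le k,l\le d$. Put
$$\mu=\mu_0+\zeta_R(\tilde\mu-\mu_0)-\sum_{k=0}^dc_k\psi_k,\qquad c_k=\int x^k\zeta_R(\tilde\mu-\mu_0)\,dx.$$
As $R\to\infty$ we have $c_k\to0$, so $\mu>0$ for large $R$.

The function $\mu-\mu_0$ is smooth, compactly supported, and has vanishing moments of orders $0,\dots,d$. Integrating it $d+1$ times shows that it equals $\omega^{(d+1)}$ for some $\omega\in C_c^\infty(\mathbb R)$. Thus $\mu*\varphi$ satisfies (4).

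Letting $R\to\infty$ and then $\sigma\to0$ gives weak convergence to $\rho$. All second moments equal one, so the convergence also holds in $W_2$. ∎

### B. Proof of Theorem 3.2

We first recall the classical moment duality [18],
$$b_d=\inf\Big\{\int v\,d\rho:\ \rho\text{ is }d\text{-matching}\Big\},\tag{16}$$
and that the supremum defining $b_d$ is attained.

To verify this, view the infimum as a function of the prescribed moments. It is finite and convex on the set of moment vectors. The moment vector of $\nu$ is interior to this set, because a non-zero non-negative polynomial has positive $\nu$-integral. The subgradient inequality at that point, evaluated at Dirac measures, gives a polynomial $p^*\le v$ of degree at most $d$ whose integral equals the infimum. The reverse inequality in (16) is immediate.

(i) The polynomial $\sum_ip^*(x_i)$ gives the lower bound. If $\sqrt v$ is $\Lambda$-Lipschitz, then so is $\sqrt{V^*}$, by the triangle inequality. For any $\eta>0$, Theorem 3.1 and (16) give
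$$\sqrt{\Gamma_d(J)}\le\sqrt n\big(\sqrt{b_d+\eta}+\Lambda\eta\big)+C\sqrt{\log J}.$$
Square using $(a+b)^2\le(1+\eta)a^2+(1+1/\eta)b^2$, and take $\eta$ small.

(ii) The continuous function $v-p^*$ is non-negative and not identically zero, so $b_d<\int v\,d\nu$.

By the scalar version of (1), the quadratics
$$x\mapsto\frac{v(y)}{1+\eta}-\frac{\Lambda^2(x-y)^2}\eta,\qquad y\in\mathbb Q,\ \eta\in\mathbb Q_{>0},$$
lie below $v$, and their supremum is $v$. By monotone convergence, some $M\ge2$ of them have a maximum with integral $b_d+\delta$, where $\delta>0$.

Let $k=\min\{n,\lfloor\log J/\log M\rfloor\}$. Form all sums that use one of these $M$ quadratics in each of the first $k$ coordinates and $p^*$ in the others. There are at most $M^k\le J$ such sums, each lies below $V^*$, and their maximum has integral $nb_d+k\delta$. Together with (i), this proves the stated equivalence. ∎

## References

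[1] P. N. Beuchat, J. Warrington, and J. Lygeros, "Accelerated point-wise maximum approach to approximate dynamic programming," arXiv:1901.03619, 2019.

[2] D. P. de Farias and B. Van Roy, "The linear programming approach to approximate dynamic programming," *Oper. Res.*, vol. 51, 2003.

[3] Y. Wang, B. O'Donoghue, and S. Boyd, "Approximate dynamic programming via iterated Bellman inequalities," *Int. J. Robust Nonlinear Control*, vol. 25, 2015.

[4] P. N. Beuchat, J. Warrington, and J. Lygeros, "Point-wise maximum approach to approximate dynamic programming," *IEEE Conf. Decision and Control*, 2017.

[5] T. H. Summers et al., "Approximate dynamic programming via sum of squares programming," *European Control Conf.*, 2013.

[6] S. Gaubert, W. McEneaney, and Z. Qu, "Curse of dimensionality reduction in max-plus based approximation methods: theoretical estimates and improved pruning algorithms," arXiv:1109.5241.

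[7] J. Warrington, P. N. Beuchat, and J. Lygeros, "Generalized dual dynamic programming for infinite horizon problems in continuous state and action spaces," arXiv:1711.07222.

[8] S. Zhang and X. A. Sun, "Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization," arXiv:1912.13278.

[9] E. Mossel, R. O'Donnell, and K. Oleszkiewicz, "Noise stability of functions with low influences: invariance and optimality," *Ann. of Math.*, vol. 171, 2010.

[10] "Near-optimal independence for fooling Gaussian PTFs," arXiv:2612.47788.

[11] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[12] S. G. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *J. Funct. Anal.*, vol. 163, 1999.

[13] S. G. Bobkov, I. Gentil, and M. Ledoux, "Hypercontractivity of Hamilton–Jacobi equations," *J. Math. Pures Appl.*, vol. 80, 2001.

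[14] D. M. Kane, "The Gaussian surface area and noise sensitivity of degree-d polynomials," arXiv:0912.2709.

[15] J. E. Taylor and R. J. Adler, "Gaussian processes, kinematic formulae and Poincaré's limit," *Ann. Probab.*, vol. 37, 2009.

[16] X. Cabré, "Elliptic PDE's in probability and geometry: symmetry and regularity of solutions," *Discrete Contin. Dyn. Syst.*, vol. 20, 2008.

[17] O. Hernández-Lerma and J. B. Lasserre, *Discrete-Time Markov Control Processes*. Springer, 1996.

[18] S. Karlin and W. J. Studden, *Tchebycheff Systems*. Interscience, 1966.

[19] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.

[20] S. Janson, *Gaussian Hilbert Spaces*. Cambridge Univ. Press, 1997.
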